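# An efficient approximation scheme for job scheduling with block conflict graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on parallel machines when jobs adjacent in a given block graph must go to different machines. For identical machines, Furmańczyk, Pikies, Sokołowska and Turowski gave a 2-approximation algorithm, and a PTAS for unit time jobs. We strengthen both results to an efficient PTAS for arbitrary processing times, with the number of machines part of the input. For uniform machines, with speeds and processing requirements encoded in binary, we show that no constant ratio is achievable in polynomial time unless P = NP. This answers two of their open questions. Finally, we give a PTAS for unrelated machines of a fixed number of types. On uniform machines it yields a PTAS when the ratio of speeds is bounded, and a quasi-polynomial scheme for unit time jobs.

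---

An external firm is hired to interview the staff of a hospital. The staff work in teams, each under a head, and a member of one team may head others. To keep the answers confidential, no interviewer may meet two people from one team, its head included. How soon can the interviews be finished if

1. they differ in length, but all interviewers are alike,
2. some interviewers work faster than others,
3. the interviewers come from a few professions, each suited to different people?

Formally, we are given a set $J$ of $n$ jobs, machines $M_1,\dots,M_m$, and a *conflict graph* $G$ on $J$. On $M_i$, job $j$ takes time $p_j$ if the machines are *identical* ($P$), $p_j/s_i$ if they are *uniform* ($Q$), and $p_{i,j}$ if they are *unrelated* ($R$). These numbers are positive integers given in binary, and $|I|$ denotes the input size.

A *placement* maps a set of jobs to machines. It is *proper* if adjacent jobs go to different machines. A *schedule* is a proper placement of $J$, and its *makespan* $C_{\max}$ is the largest machine load. An *efficient PTAS* (EPTAS) finds a schedule of makespan at most $(1+\varepsilon)C^{OPT}_{\max}$ in time $f(1/\varepsilon)|I|^{O(1)}$. Here and below, $f$ stands for some computable function.

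Throughout, $G$ is a *block graph*: each of its maximal 2-connected subgraphs is a clique. Its maximal cliques are called *blocks*. A schedule exists exactly when no block has more than $m$ jobs, and we assume this.

Choose a root in every component of $G$. In a block with at least two jobs, the job closest to the root is the *parent* of the others, which are its *children* and form a *team*. Every root is a one-element team without a parent. The teams partition $J$ into cliques, and every edge either lies in a team or joins a job to its parent. An induced subgraph inherits this structure: we intersect the teams with it and forget the deleted parents.

## 1 Previous work and our results

The problem $P||C_{\max}$ is strongly NP-hard (Garey and Johnson, 1979) and has a PTAS (Hochbaum and Shmoys, 1987). For identical machines with conflicts, Bodlaender et al. (1994) obtained the ratio $5/3$ on trees, and an FPTAS when both $m$ and the treewidth are fixed. When $G$ is a disjoint union of cliques, Das and Wiese (2017) gave a PTAS and Grage et al. (2019) an EPTAS. On block graphs, even unit time jobs give a strongly NP-hard problem (Gomes et al., 2019).

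The closest work is that of Furmańczyk et al. (2022). They gave a 2-approximation algorithm for $P|G=\textit{block graph}|C_{\max}$ and a PTAS for the case $p_j=1$, whose exponent grows with $1/\varepsilon$. They also gave a PTAS for uniform machines with a bounded number of blocks, and an FPTAS for a fixed number of unrelated machines. They asked whether the ratio 2 can be lowered, whether uniform machines admit a constant ratio, and whether they admit a PTAS for unit time jobs. We settle the first two questions and obtain a quasi-polynomial scheme for the third.

| Machines | Jobs | Furmańczyk et al. (2022) | This paper |
|---|---|---|---|
| identical | arbitrary | ratio 2 | **EPTAS** (Theorem 2.9) |
| identical | unit | PTAS | **EPTAS** (Theorem 2.9) |
| identical | unit, deciding $C_{\max}\le k$ | time $O(n^2k^3m^{7k+8})$ | time $f(k)\lvert I\rvert^{O(1)}$ (Corollary 2.10) |
| uniform | arbitrary | PTAS for a bounded number of blocks | no constant ratio in general unless P = NP (Theorem 3.2) |
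| uniform | unit | exact for a bounded number of cut-vertices | quasi-polynomial scheme in general (Corollary 4.2) |
| unrelated | arbitrary | FPTAS for fixed $m$ | PTAS for a fixed number of types (Theorem 4.1) |

*Table 1: Results for block conflict graphs.*

Our main result is Theorem 2.9. By strong NP-hardness, it cannot be improved to an FPTAS unless P = NP.

Several ingredients come from earlier work.

- The greedy rule of Lemma 2.1 is the algorithm of Furmańczyk et al., for which we prove a new bound. Their patterns also underlie the dynamic program of Section 4.
- The division into large, medium and small jobs, with separate treatment of cliques rich in the first two kinds, follows Das and Wiese.
- From Grage et al. we adapt the greedy distribution among groups of machines, the replacement of large jobs by small fillers, and the repair of conflicts by exchanges with a few priority cliques.
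- Geometric rounding on a decomposition of logarithmic depth, used in Lemma 2.5, is a technique of Lampis (2014).

The new difficulty lies in the edges between parents and children. A single job may be adjacent to large jobs on almost all machines. A parent also keeps all its child teams off its own machine, which can change the load of that machine substantially.

Section 2 treats identical machines, Section 3 uniform machines, and Section 4 unrelated machines.

## 2 Identical machines

The scheme groups machines by the load of their large jobs. The machines in small groups are few, and we fill them by dynamic programming. In the remaining groups the positions of parents have little effect on the average load, so an integer program with few variables suffices. We prepare the tools in Sections 2.1–2.4 and combine them in Section 2.5.

### 2.1 Balancing small jobs

Consider the following process on $q$ machines. *Batches* of jobs with sizes in $[0,\delta]$ arrive one at a time, each with at most one *forbidden* machine. A batch has no more jobs than there are machines not forbidden for it. A *rule* must put its jobs on distinct machines, avoiding the forbidden one. The guarantees below hold however the forbidden machines are chosen.

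The *greedy rule* gives the $r$-th largest job to the $r$-th least loaded machine among those not forbidden.

**Lemma 2.1.** *If $q\ge2$ and the total size of all batches is $W$, the greedy rule ends with all loads at most $W/(q-1)+\delta$.*

*Proof.* Let $\ell_i$ be the current loads and $t=\max\{0,\max_i\ell_i-\delta\}$. We show that
$$\sum_i\max\{0,t-\ell_i\}\le t$$
holds throughout. It holds initially, and it is preserved by a batch that leaves $t$ unchanged.

Suppose that a batch raises $t$ to $t'$. Then $t'=\ell_x+p-\delta$ for a machine $x$ that had load $\ell_x$ and received a job of size $p$. Hence $t'\le\ell_x$ and $t'-t\le p$. A machine of load below $t'$ that is not forbidden precedes $x$, so it receives at least $p\ge t'-t$, and its term does not grow. A machine of load at least $t'$ contributes zero. The term of the forbidden machine grows by at most $t'-t$. So the inequality is preserved.

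At the end $W\ge\sum_i\min\{\ell_i,t\}\ge qt-t$, and every load is at most $t+\delta$. ∎

Next we allow machines to start at different levels. Let $Y(r)$ be the sum, over all batches, of the $r$-th largest size in the batch, counted as zero if the batch has fewer than $r$ jobs. For $0\le a\le q$ put
$$S(a)=\sum_{r=q-a+1}^{q}Y(r).$$
Since $Y$ is non-increasing, $S$ is convex.

**Lemma 2.2.** *Let the machines form at most $d$ groups, where group $g$ has $q_g\ge2$ machines and a level $\beta_g\ge0$. Suppose that every set $A$ of groups satisfies*
$$S\Big(\sum_{g\in A}q_g\Big)\le\sum_{g\in A}q_g(L-\beta_g).\tag{1}$$
*Put $L'=L+d\delta$. Then a polynomial time rule gives each machine of group $g$ a load of at most*
$$L'-\beta_g+\frac{(d+1)L'}{q_g-1}+\delta .$$

*Proof.* The rule keeps a *height* $x_g$ for each group, initially $\beta_g$. It sorts the batch non-increasingly and pads it with zeros to $q$ entries. It orders the groups by non-decreasing height and cuts the list, in this order, into segments of lengths $q_g$. It then adds to each $x_g$ the average of the segment of $g$.

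If a machine of some group $g$ is forbidden, the last entry of the list is padding. We delete it, and every segment from that of $g$ to the last but one passes its last entry to the next segment. This leaves $g$ with $q_g-1$ entries and every other group with one entry per machine. The heights are not adjusted. Within each group, the entries are placed by the greedy rule.

Once $x_{g'}\ge x_g-\delta$ holds, it holds forever. Indeed, if $g'$ precedes $g$ in the order, then $x_{g'}-x_g$ does not decrease. Otherwise this difference is non-negative and decreases by at most $\delta$.

Sort the final heights non-increasingly, and let $A$ be the longest initial sequence of groups whose consecutive heights differ by at most $\delta$. For $g\in A$ and $g'\notin A$ we have $x_{g'}<x_g-\delta$ at the end, and therefore throughout. So the segments of $A$ always consisted of the last $\sum_{g\in A}q_g$ entries, which gives
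$$\sum_{g\in A}q_g(x_g-\beta_g)=S\Big(\sum_{g\in A}q_g\Big).$$
By (1), some group of $A$ has final height at most $L$. Hence all final heights are at most $L'$.

A passed entry is at most the average of the segment it came from. All entries passed to a given group thus total at most $\sum_{g'}(x_{g'}-\beta_{g'})\le dL'$. So group $g$ receives at most $q_g(L'-\beta_g)+dL'$ in all, and Lemma 2.1 gives the claim. ∎

### 2.2 Extending a partial placement

We will apply these rules to teams after some jobs have already been placed. Call a set $F$ of jobs *$\theta$-sparse* if, for every team $K\not\subseteq F$, fewer than $\theta$ jobs of $F$ lie in $K$ or have their parent in $K\setminus F$. This property passes to induced subgraphs. Any set can be made sparse by adding a few cliques.

**Lemma 2.3.** *Given a set $F_0$ of jobs and an integer $\theta\ge3$, one can find in polynomial time a union $Z$ of at most $2|F_0|/(\theta-2)$ cliques such that $F=F_0\cup Z$ is $\theta$-sparse and every job outside $Z$ has at most $\theta$ neighbours in $F$.*

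*Proof.* Start with $Z=\emptyset$ and maintain $F=F_0\cup Z$. Let $\phi(K)$ count the jobs of $F$ that lie in $K$ or have their parent in $K\setminus Z$. Put $\Phi=\sum_{K\not\subseteq Z}\phi(K)$. Initially $\Phi\le2|F_0|$.

While some team $K\not\subseteq Z$ has $\phi(K)\ge\theta$, add to $Z$ the clique consisting of $K$ and its parent, if any. The term of $K$ disappears from $\Phi$. The members of $K$ now contribute to no term, because their team and their parent lie in $Z$. The parent may be new in $F$, and contributes at most 2. So $\Phi$ drops by at least $\theta-2$, which bounds the number of steps.

At the end $\phi(K)<\theta$ for all $K\not\subseteq Z$, so $F$ is $\theta$-sparse. A job of $K\setminus Z$ has at most $\phi(K)+1\le\theta$ neighbours in $F$. ∎

Suppose that all jobs outside $F$ have size at most $\delta$. Define the *virtual size* $\bar p_j$ to be $\delta$ for $j\in F$ and $p_j$ otherwise.

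**Lemma 2.4.** *Let $H$ be an induced subgraph of $G$ with no clique of more than $q$ jobs. Let $F$ be $\theta$-sparse in $H$ for an integer $\theta\le q/4$, and let the other jobs of $H$ have size at most $\delta$. Suppose that:*

- *$F$ is properly placed on $q$ machines, with at most $k$ jobs on each;*
- *a polynomial time rule, given the teams of $H$ top-down as batches with virtual sizes, guarantees load at most $b_i$ on machine $i$.*

*Then the placement of $F$ extends in polynomial time to a proper placement of $H$ in which the jobs outside $F$ put load at most $b_i+(3k+1)\delta$ on machine $i$.*

*Proof.* We process the teams top-down and ensure that no processed job shares a machine with one of its children in $F$. For a team $K$, forbid the machine that actually holds its parent, and ask the rule for a proposal. We make two corrections to it. The rule does not see them, and continues from its own proposals.

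First, move the members of $K\cap F$ to their prescribed machines, which are distinct and not forbidden. This displaces at most as many other members as it vacates machines. Put the displaced members on distinct vacated machines. Each vacated machine was proposed a job of virtual size $\delta$. So on every machine, the load from $K\setminus F$ is at most the virtual load proposed for $K$.

Second, suppose that some $u\in K\setminus F$ lies on a machine $M$ holding a child of $u$ from $F$. Exclude the forbidden machine and every machine that holds

- a member of $K\cap F$,
- a child of $u$ from $F$, or
- a member of $K\setminus F$ that has a child in $F$.

By sparsity, at most $1+2(\theta-1)<q/2$ machines are excluded. Among the others choose a machine $M'$ that has been chosen least often so far, counting over all teams. Move $u$ to $M'$, and move the member of $K$ on $M'$, if there is one, to $M$. Neither job now shares a machine with one of its children, and $u$ will not move again. Repeat until no such $u$ remains. The members of $K$ then lie on distinct machines and conflict with no placed job.

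Charge each exchange to the child of $u$ that lies on $M$. Every job of $F$ is charged at most once. So a machine plays the role of $M$ at most $k$ times, and there are at most $kq$ exchanges. A machine chosen as $M'$ has been chosen at most $kq/(q/2)=2k$ times before. Hence each machine takes part in at most $3k+1$ exchanges, each adding at most $\delta$ to its load. ∎

### 2.3 Bounded number of machines

For $0\le h\le m$, an *$h$-schedule* is a proper placement of a set $U\subseteq J$ on $h$ machines such that every block has at most $m-h$ jobs outside $U$. In particular, an $m$-schedule is a schedule.

**Lemma 2.5.** *Let the jobs have rational sizes at most 1, and let $0<\varepsilon\le1$. Let $T_1,\dots,T_c$ be disjoint sets of jobs and $\nu_1,\dots,\nu_c\le R$ integers. In time $f(h,c,R,1/\varepsilon)|I|^{O(1)}$ one can either find an $h$-schedule with loads at most $1+3\varepsilon$ and $|U\cap T_s|=\nu_s$ for all $s$, or conclude that none with these counts has all loads at most 1.*

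*Proof.* We express $h$-schedules by local constraints. Each job $j$ has a variable $\lambda_j\in\{0,\dots,h\}$ giving its machine, where 0 means $j\notin U$. Each block $B=\{v_1,\dots,v_b\}$ has variables $X_{B,0},\dots,X_{B,b}\subseteq\{1,\dots,h\}$, subject to $X_{B,0}=\emptyset$, to $b-|X_{B,b}|\le m-h$, and to
$$\lambda_{v_i}\notin X_{B,i-1},\qquad X_{B,i}=X_{B,i-1}\cup(\{\lambda_{v_i}\}\setminus\{0\})\qquad(1\le i\le b).$$

Join two variables if they occur in a common constraint. The resulting graph has $O(n)$ vertices and its 2-connected components are triangles, so its treewidth is 2. For fixed $w$, an $N$-vertex graph of treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log N)$, computable in polynomial time (Bodlaender and Hagerup, 1998). Take such a decomposition, add an empty root bag, and let $D$ be its depth. Put $\eta=\varepsilon/D$ and round the sizes down to multiples of $\varepsilon/n$.

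A *partial solution* at a node assigns the variables in the bags of its subtree and satisfies the constraints contained in these bags. Its loads and counts refer to the jobs whose variables occur in the subtree but not in the bag of the node. Its *signature* consists of

- the values of the variables in the bag of the node,
- the exact counts for $T_1,\dots,T_c$, and
- for each machine, with rounded load $\ell$, the number $\lfloor\log_{1+\eta}(\ell n/\varepsilon)\rfloor$, or a special symbol if $\ell=0$.

Going bottom-up, combine the solutions stored at the children with all consistent assignments to the current bag. Discard results in which a count exceeds $R$, and keep one result per signature.

Fix an $h$-schedule with the required counts and loads at most 1. By induction, a node of height $i$ stores a partial solution that has the same bag values and counts as the restriction of this $h$-schedule, and loads at most $(1+\eta)^i$ times as large. So the root stores a solution with the required counts and rounded loads at most $e^\varepsilon\le1+2\varepsilon$. Its true loads are at most $1+3\varepsilon$.

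A node has at most $f(h,c,R)\cdot O(\varepsilon^{-1}\log n\log(n/\varepsilon))^h$ signatures. Since $(\ln n)^a\le a!\,n$, the running time is as claimed. ∎

### 2.4 Resolving conflicts between large jobs

An integer program with few variables cannot describe all conflicts. The next lemma selects the conflicts that it has to describe.

**Lemma 2.6.** *Let $T$ be a set of jobs, each having one of $c$ sizes, and let $k,R$ be positive integers. In polynomial time one can divide $T$ into at most $f(c,k,R)$ classes and declare some edges of $G[T]$ recorded, so that the following hold.*

*(a) Jobs in a class have equal sizes. Whether two distinct jobs are joined by a recorded edge depends only on their classes.*

*(b) Let $T'\subseteq T$ with $|T\setminus T'|\le R$. Any placement of $T'$ that has at most $k$ jobs per machine and separates the ends of all recorded edges can be made proper, in polynomial time, by exchanging jobs of equal size.*

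*Proof.* We work in $G[T]$. Give all teams without a parent a common artificial parent $\bot$, which is not a job and has no edges. The *family* of a job is the set of its children. Put $z=R+(2c+7)k+1$ and mark jobs and teams as follows. Whenever fewer than $z$ candidates exist, mark them all.

1. Mark $\bot$. For each size $e$, mark the $z$ jobs whose families contain the most jobs of size $e$.
2. While an unmarked job has two marked children, mark it.
3. For each marked $v$ and each size $e$, mark the $z$ teams with parent $v$ that contain the most jobs of size $e$. Also mark every team that has both a marked parent and a marked member.

In the forest of marked jobs, all leaves come from step 1, and the jobs from step 2 have at least two children. So at most $2cz$ jobs and $(2cz+1)cz+2cz$ teams are marked.

Record an edge if it has a marked end or lies in a marked team. Each marked job forms its own class. Two unmarked jobs share a class if they have the same size, the same marked neighbours, and the same marked team or none. This gives (a) and the bound on the number of classes.

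For (b), call a job *flexible* if neither it nor its team is marked. Marked teams have marked parents, so every unrecorded edge has a flexible end. For a flexible job $x$ of size $e$ with parent $v$, we define a *weight* $\gamma(x)\ge1$ and a *pool* of $z\gamma(x)$ jobs of size $e$.

- If $v$ is unmarked, $\gamma(x)$ is the number of jobs of size $e$ in the family of $v$. The pool takes $\gamma(x)$ such jobs from each of the $z$ families selected for $e$ in step 1.
- If $v$ is marked, $\gamma(x)$ is the number of jobs of size $e$ in the team of $x$. The pool takes $\gamma(x)$ such jobs from each of the $z$ teams selected for $v$ and $e$ in step 3.

The pool exists because the family or team containing $x$ was not selected. The *rank* of an edge is 0 if it is recorded, and otherwise the largest weight of a flexible end.

Among the edges with both ends on one machine, take one of least rank $\gamma\ge1$. Let $x$ be a flexible end of weight $\gamma$, and let $M$ be its machine. We need two estimates.

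*Every job $w$ on $M$ has at most $2\gamma+1$ neighbours in the pool of $x$.* It has at most one parent, and its team contains at most $\gamma$ pool jobs. If the parent $v$ of $x$ is unmarked, every family contains at most $\gamma$ pool jobs. If $v$ is marked, all pool jobs are children of $v$. In that case $w\ne v$, because either $v=\bot$ or the edge $vx$ is recorded.

*At most $(2c+3)\gamma$ edges at $x$ have rank at most $\gamma$.* One edge may lead to the parent. By steps 2 and 3, $x$ has at most one marked teammate and at most one marked child. Its other teammates and children are flexible, and its edges to them are unrecorded. If a flexible teammate has weight at most $\gamma$, the team contains at most $\gamma$ jobs of that size. If a flexible child has weight at most $\gamma$, the family of $x$ contains at most $\gamma$ jobs of that size. Summing over sizes gives at most $3+2c\gamma$ edges.

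Discard from the pool the jobs outside $T'$, and the jobs that lie on $M$ or have a neighbour on $M$. Also discard every job whose machine holds a job joined to $x$ by an edge of rank at most $\gamma$. By the two estimates, we discard at most
$$R+4k\gamma+(2c+3)k\gamma<z\gamma$$
jobs, so some job $y$ remains. Exchange $x$ and $y$. Now $y$ is in no conflict, and $x$ is in no conflict of rank at most $\gamma$. Thus the number of conflicts of rank $\gamma$ drops, and none of lower rank appears. Ranks are at most $n$, so after $O(n^3)$ exchanges the placement is proper. ∎

### 2.5 General case

Let $1/\varepsilon\ge10$ be an integer. We guess a makespan $C$ and scale the sizes so that $C=1$. We reject the guess unless all $p_j\le1$ and $\sum_jp_j\le m$.

The intervals $(\delta,\delta/\varepsilon]$ for $\delta=\varepsilon^3,\dots,\varepsilon^{1/\varepsilon+2}$ are disjoint. Choose $\delta$ so that the jobs with sizes in its interval total at most $\varepsilon m$. Call these jobs *medium*, and call the longer ones *large*. Put
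$$k_0=\frac{\varepsilon}{\delta},\quad k=65k_0,\quad d=\frac1\varepsilon+1,\quad N_t=\Big(\frac d\varepsilon\Big)^t,\quad h_{\max}=dN_d,\quad R=kh_{\max},$$
and $L=(1+\varepsilon)(1+65\varepsilon)$. Note that $k\delta=65\varepsilon$ and $d\delta\le\varepsilon$. If $m<4h_{\max}$, we handle the guess by Lemma 2.5 with $h=m$. From now on $m\ge4h_{\max}\ge48$.

Let $F_0$ be the set of large and medium jobs, so that $|F_0|\le2k_0m$. Apply Lemma 2.3 with $\theta=\lfloor m/8\rfloor$. Since $\theta-2\ge m/16$, the set $Z$ is a union of at most $64k_0$ cliques. Virtual sizes will refer to $F=F_0\cup Z$.

Let $T$ consist of $Z$ and the large jobs. The *rounded size* of $j\in T$ is $p_j$ rounded down to a multiple of $\varepsilon/k$. Apply Lemma 2.6 to $T$ with the rounded sizes and the parameters $k,R$. Denote the classes by $T_s$.

Consider a set of at most $k$ jobs of $T$ that spans no recorded edge and has total rounded size at most 1. Its *pattern* is the vector $\pi$ whose entry $\pi_s$ counts its jobs from $T_s$. By Lemma 2.6(a), every subset of $T$ with the same counts has the same properties. The *level* of $\pi$ is the total rounded size, rounded down to a multiple of $\varepsilon$. There are $d$ possible levels.

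**Algorithm 1.** Try all integers $h\le h_{\max}$, all non-negative integer vectors $(\nu_s)$ with sum at most $R$, and all sets $\Gamma$ of levels. Abandon a trial if step 1 or step 2 fails.

1. By Lemma 2.5, find an $h$-schedule of a set $U$ with $|U\cap T_s|=\nu_s$ for all $s$. Call its machines *special*, and call the other $q=m-h$ machines *regular*. Put $H=G-U$. Define $S$ as in Section 2.1 from the teams of $H$ with virtual sizes.

2. Find integers $x_\pi\ge0$, one for each pattern with level in $\Gamma$. Writing $q_\beta$ for the sum of $x_\pi$ over the patterns of level $\beta$, require
$$\sum_\pi x_\pi=q,\qquad \sum_\pi\pi_sx_\pi=|T_s|-\nu_s\ \text{ for all }s,\qquad q_\beta\ge d/\varepsilon\ \text{ for all }\beta\in\Gamma,\tag{2}$$
$$S\Big(\sum_{\beta\in A}q_\beta\Big)\le\sum_{\beta\in A}q_\beta(L-\beta)\quad\text{for all }A\subseteq\Gamma.\tag{3}$$

3. Give pattern $\pi$ to $x_\pi$ regular machines, and distribute $T\setminus U$ accordingly. Make this placement proper by Lemma 2.6(b).

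4. Place the remaining medium jobs one by one. Among the regular machines holding no neighbour of the job, choose one with the least load received in this step.

5. Group the regular machines by level. Place the remaining jobs by Lemma 2.4, using the rule of Lemma 2.2.

**Lemma 2.7.** *If a schedule of makespan at most 1 exists, some trial passes steps 1 and 2.*

*Proof.* Fix such a schedule $\sigma$. Each machine holds at most $k_0$ large jobs and at most $64k_0$ jobs of $Z$, so it has a pattern and a level. Jobs outside $T$ satisfy $\bar p_j\le p_j$. Hence a machine of level $\beta$ has virtual load at most
$$1-\beta+k\delta=1+65\varepsilon-\beta.\tag{4}$$

Count the machines of each level. One of the $d+1$ intervals $[N_t,N_{t+1})$, $0\le t\le d$, contains none of these $d$ numbers. Call a machine special if its level has fewer than $N_t$ machines. Let $h$ be the number of special machines and $\nu_s$ the number of their jobs from $T_s$. Let $\Gamma$ be the set of levels with at least $N_t$ machines.

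Then $h\le dN_t\le h_{\max}$ and $\sum_s\nu_s\le R$. Every level in $\Gamma$ has at least $N_{t+1}\ge\max\{d,h\}/\varepsilon$ machines. The restriction of $\sigma$ to the special machines is an $h$-schedule, so step 1 succeeds in this trial. The set $U$ that it finds may differ from the one used by $\sigma$.

Let $x_\pi$ count the non-special machines of $\sigma$ with pattern $\pi$. These numbers satisfy (2). To check (3), take a nonempty $A\subseteq\Gamma$ and put $a=\sum_{\beta\in A}q_\beta$, so that $h\le\varepsilon a$.

In $\sigma$, the $q-a$ machines with levels in $\Gamma\setminus A$ hold at most $q-a$ jobs of each team of $G$. The other $a+h$ machines therefore have total virtual load at least $\sum_{r>q-a}Y_G(r)$, where $Y_G$ is the function $Y$ for the teams of $G$. Teams of $H$ are subsets of teams of $G$, so this sum is at least $S(a)$, whichever set $U$ was found. By (4),
$$S(a)\le\sum_{\beta\in A}q_\beta(1+65\varepsilon-\beta)+\varepsilon a(1+65\varepsilon)=\sum_{\beta\in A}q_\beta(L-\beta).\qquad∎$$

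**Lemma 2.8.** *Every trial that passes steps 1 and 2 produces a schedule of makespan $1+O(\varepsilon)$, with an absolute implied constant.*

*Proof.* The special machines have load at most $1+3\varepsilon$ and receive nothing after step 1. The graph $H$ has no clique of more than $q$ jobs, and $q\ge3m/4$. Consider a regular machine of level $\beta$.

In step 3, Lemma 2.6(b) applies because $|T\cap U|\le R$. The exchanges preserve rounded sizes. So the machine gets at most $k$ jobs, of true total size at most $\beta+2\varepsilon$.

A job placed in step 4 lies outside $Z$, so it has at most $\theta$ neighbours in $F$. At least $q-\theta\ge m/2$ machines are available to it. Medium jobs total at most $\varepsilon m$, so the chosen machine has so far received at most $2\varepsilon$ in this step. Thus step 4 gives each machine load at most $2\varepsilon+\delta/\varepsilon\le3\varepsilon$, made up of at most $2k_0+1\le k$ jobs.

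Now $F\setminus U$ is properly placed with at most $2k$ jobs per machine. It is $\theta$-sparse in $H$, and $\theta\le q/4$. Condition (3) is condition (1), and $q_\beta\ge d/\varepsilon$ gives $(d+1)/(q_\beta-1)\le2\varepsilon$. By Lemmas 2.2 and 2.4, step 5 completes a proper placement of $H$. With $L'=L+d\delta=1+O(\varepsilon)$, the final load of the machine is at most
$$(\beta+2\varepsilon)+3\varepsilon+(L'-\beta+2\varepsilon L'+\delta)+(6k+1)\delta=1+O(\varepsilon).\qquad∎$$

**Theorem 2.9.** *The problem $P|G=\textit{block graph}|C_{\max}$ admits an EPTAS.*

*Proof.* By Lemmas 2.5, 2.7 and 2.8, every guess $C\ge C^{OPT}_{\max}$ succeeds, and a successful guess gives makespan $(1+O(\varepsilon))C$. Binary search over the integers up to $\sum_jp_j$ therefore finds a successful $C\le C^{OPT}_{\max}$. Dividing $\varepsilon$ by a constant gives the ratio $1+\varepsilon$.

The numbers of classes, patterns and trials are bounded in terms of $\varepsilon$, as are the parameters passed to Lemma 2.5. Being convex on $\{0,\dots,q\}$, the function $S$ is the maximum of $q$ linear functions. So (3) amounts to at most $2^dq$ linear inequalities. An integer linear program with $v$ variables can be solved in time $f(v)$ times a fixed polynomial in its size (Lenstra, 1983; Kannan, 1987). All other steps take polynomial time. ∎

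**Corollary 2.10.** *For unit time jobs, identical machines and a block conflict graph, one can decide whether $C^{OPT}_{\max}\le k$ in time $f(k)|I|^{O(1)}$.*

*Proof.* Take $\varepsilon=1/(k+1)$. Makespans are integers, and $(1+\varepsilon)k<k+1$. ∎

## 3 Uniform machines

When speeds are far apart, an attached clique can keep a job off any chosen machine. We combine this observation with an idea from the hardness proof for vector scheduling by Chekuri and Khanna (2004): introduce one resource for every small clique of a graph that is to be coloured.

We use the theorem of Zuckerman (2007) that, for every $\eta>0$, approximating the chromatic number of an $N$-vertex graph within $N^{1-\eta}$ is NP-hard. We also need the following fact, essentially due to Wigderson (1983).

**Lemma 3.1.** *For fixed $r$, a graph with at most $N$ vertices and no clique of $r+1$ vertices can be coloured with at most $2rN^{1-1/r}$ colours in polynomial time.*

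*Proof.* The case $r=1$ is trivial. For $r>1$ put $D=\lceil N^{1-1/r}\rceil$. While some vertex has at least $D$ neighbours, take exactly $D$ of them. They contain no clique of $r$ vertices, so we colour them by induction with new colours and delete them. In total this uses at most
$$\frac ND\cdot2(r-1)D^{1-1/(r-1)}\le2(r-1)N^{1-1/r}$$
colours. The rest is coloured greedily with $D\le2N^{1-1/r}$ colours. ∎

**Theorem 3.2.** *Unless P = NP, no polynomial time algorithm approximates $Q|G=\textit{block graph}|C_{\max}$, with numbers encoded in binary, within a constant factor.*

*Proof.* Suppose that an algorithm has ratio $\rho$, and put $r=\lceil2\rho\rceil$. Given a graph $H$ with $N$ vertices and an integer $c\le N$, we build a scheduling instance.

There is a *counting machine* for every pair $(K,a)$, where $K$ is a clique of $r+1$ vertices of $H$ and $1\le a\le c$. There are also *colour machines* $A_1,\dots,A_c$. Number all machines $M_1,\dots,M_m$ with the colour machines last, and give $M_i$ speed $\Lambda^{2i}$. Here $\Lambda=\max\{n,r+1\}$, and the number $n$ of jobs will not depend on $\Lambda$.

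The jobs are of three kinds. The first two come with intended lists of machines, which the third enforces.

- For each vertex $x$ of $H$ there is a job $y_x$ of size 1, with list $\{A_1,\dots,A_c\}$.
- For each counting machine $M_i=(K,a)$ and each $x\in K$ there is a job $z_{i,x}$ of size $\Lambda^{2i}$, adjacent to $y_x$, with list $\{M_i,A_a\}$.
- For each job $v$ above and each machine $M_i$ not on its list there is a new clique of jobs $u_i,\dots,u_m$, where $u_l$ has size $\Lambda^{2l-1}$, together with the edge $vu_i$.

The conflict graph consists of stars with cliques attached by bridges, so it is a block graph. No block has more than $m$ jobs, and the instance has polynomial size.

Suppose that $H$ has a proper $c$-colouring. Put every $u_l$ on $M_l$, and every $y_x$ on the machine of the colour of $x$. For $M_i=(K,a)$, put $z_{i,x}$ on $M_i$ if $x$ has colour $a$, and on $A_a$ otherwise. This is a schedule. Since $K$ is a clique, $M_i$ gets at most one job $z_{i,x}$, which takes time 1. Every other job takes time at most $1/\Lambda$. So the optimum is at most 2, and the algorithm returns makespan at most $r$.

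Conversely, take any schedule of makespan at most $r<\Lambda$. No job $u_l$ lies on a machine slower than $M_l$, since it would take time at least $\Lambda$ there. By downward induction on $l$ within each clique, $u_l$ lies on $M_l$. Hence all lists are respected.

Divide the vertices $x$ of $H$ into $c$ parts according to the machine of $y_x$. If part $a$ contained a clique $K$ of $r+1$ vertices, all $r+1$ jobs $z_{i,x}$ for $M_i=(K,a)$ would lie on $M_i$ and give it load at least $r+1$. So Lemma 3.1 applies to every part, and colours $H$ with at most $2rcN^{1-1/r}$ colours.

Now try $c=1,2,\dots$ until the algorithm returns makespan at most $r$. This happens for some $c\le\chi(H)$. We have thus approximated $\chi(H)$ within $2rN^{1-1/r}$, which is below $N^{1-1/(2r)}$ for large $N$. By Zuckerman's theorem, P = NP. ∎

## 4 Unrelated machines

Two machines have the same *type* if every job takes the same time on both. Moving a job between types may be expensive, so Lemma 2.2 no longer applies. Instead, we choose the group of every job by dynamic programming and balance the loads only within groups.

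**Theorem 4.1.** *On machines of $\kappa$ types, $R|G=\textit{block graph}|C_{\max}$ can be approximated within $1+\varepsilon$ in time $|I|^{\kappa2^{O(1/\varepsilon)}}$.*

*Proof.* As in Theorem 2.9, it suffices to find makespan $1+O(\varepsilon)$ when makespan 1 is possible. Let $1/\varepsilon\ge24$ be an integer and $k^*=\lceil e^{1/\varepsilon}\rceil$.

A *layout* divides the machines into groups. Group $g$ consists of $q_g$ machines of one type, where $q_g=1$ or $q_g>1/\varepsilon$. It has parameters $k_g\in\{1,\dots,k^*\}$ and $\beta_g\in\{0,\varepsilon,\dots,1\}$. A *plan* for the layout is a schedule with some jobs declared *fixed*, such that in every group $g$:

1. each machine has at most $k_g$ fixed jobs, and their times, rounded down to multiples of $\varepsilon/k_g$, total at most $\beta_g+\varepsilon$;
2. each other job takes time at most $\varepsilon/k_g$, and these times, rounded down to multiples of $\varepsilon/n$, total at most $q_g(1-\beta_g)$ over the group.

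*A plan exists.* Take a schedule of makespan at most 1. For each machine there is $k\le k^*$ such that all but its $k$ longest jobs take time at most $\varepsilon/k$. Otherwise its load would exceed $\sum_{k\le k^*}\varepsilon/k>1$. Fix these longest jobs, and let $\beta$ be their total time rounded down to a multiple of $\varepsilon$.

Group the machines by type, $k$ and $\beta$, and split every group of at most $1/\varepsilon$ machines into single machines. This gives a plan for a layout with $\kappa2^{O(1/\varepsilon)}$ groups. We try all layouts with that many groups, up to permuting machines of one type.

*Finding a plan.* We assemble $G$ from *pieces* $(U,X)$ with $X\subseteq U\subseteq J$, starting from the pieces $(\{v\},\{v\})$ and $(\emptyset,\emptyset)$. A *merge* takes disjoint pieces $(U_1,X_1)$ and $(U_2,X_2)$ such that the edges between $U_1$ and $U_2$ are exactly the pairs in $X_1\times X_2$. It produces either $(U_1\cup U_2,X_1\cup X_2)$ or $(U_1\cup U_2,X_1)$.

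Going bottom-up, merges of the first kind collect the subtrees of the members of a team. Merges of the second kind attach the result to the parent, or attach a whole component to the initially empty piece. So $O(n)$ merges suffice.

A *partial plan* for $(U,X)$ is a proper placement of $U$, with fixed jobs, that satisfies conditions 1 and 2. The *state* of a machine records the number and rounded total time of its fixed jobs, and whether it holds a job of $X$. There are $2^{O(1/\varepsilon)}$ states per group. The *signature* of a partial plan gives, for every group, the number of machines in each state and the rounded total from condition 2. We store one partial plan per signature.

At a merge, try all pairs of stored partial plans. For every group, try all tables specifying how many machines have each pair of states in the two plans. Realize the tables by permuting machines within groups in the second plan, and keep the union if it is a partial plan. Both this test and the resulting signature depend only on the two signatures and the tables. Restrictions of partial plans are partial plans, so by induction we find all attainable signatures. There are $|I|^{\kappa2^{O(1/\varepsilon)}}$ layouts, signatures and choices of tables.

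*Balancing a plan.* A machine forming its own group has load at most $1+3\varepsilon$. Consider any other group, with parameters $q,k,\beta$, and put $\delta=\varepsilon/k$. Apply Lemma 2.3 to the graph induced by its jobs, with $F_0$ the fixed jobs and $\theta=\lfloor q/4\rfloor$. Since $\theta-2\ge q/8$, the set $Z$ is a union of at most $16k$ cliques.

Leave $F=F_0\cup Z$ in place. It puts on each machine at most $17k$ jobs, of total time at most $\beta+18\varepsilon$. The total virtual size of the jobs of the group is
$$W\le q(1-\beta)+\varepsilon+17q\varepsilon.$$
By Lemmas 2.1 and 2.4, the other jobs can be placed anew so that they add at most
$$\frac{W}{q-1}+(51k+2)\delta\le1-\beta+O(\varepsilon)$$
to each machine. Every job stays in its group, so the result is a schedule, of makespan $1+O(\varepsilon)$. ∎

**Corollary 4.2.** *Let $\rho=\min\{s_{\max}/s_{\min},\ \sum_jp_j/p_{\min}\}$. Then $Q|G=\textit{block graph}|C_{\max}$ can be approximated within $1+\varepsilon$ in time $|I|^{2^{O(1/\varepsilon)}\log(2\rho)}$. This is polynomial when the ratio of speeds is bounded, and quasi-polynomial for unit time jobs.*

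*Proof.* Try the polynomially many powers $C$ of $1+\varepsilon$ between $p_{\max}/s_{\max}$ and $(1+\varepsilon)\sum_jp_j/s_{\min}$, and return the best schedule found. For each $C$, discard the machines with $Cs_i<p_{\min}$. Replace every other speed by $\min\{s_i,\sum_jp_j/C\}$, rounded up to a power of $1+\varepsilon$. This leaves $O(\varepsilon^{-1}\log(2\rho))$ types, and we apply Theorem 4.1 if a schedule still exists.

One value of $C$ lies between $C^{OPT}_{\max}$ and $(1+\varepsilon)C^{OPT}_{\max}$. For this value the modified optimum is at most $C$, so the schedule found has true makespan at most $(1+\varepsilon)^2C$. It remains to rescale $\varepsilon$. ∎

## 5 Open problems

The function $f$ in our EPTAS grows very quickly, so the scheme is of theoretical interest. It would be useful to have a practical algorithm with a constant ratio below 2. The question of Furmańczyk et al. whether $Q|G=\textit{block graph},p_j=1|C_{\max}$ has a PTAS remains open, since Corollary 4.2 gives only quasi-polynomial time. We also do not know whether Theorem 4.1 can be improved to an EPTAS for every fixed number of types.
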